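# The Cost of Frame-Wise Decoding in Static-Dynamic Disentanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequential VAEs render each frame from a static code and the dynamic code of that frame alone. Simon, Frossard and De Vleeschouwer observed that such models leak static information when content influences motion, and proposed a conditional flow with memory instead. We determine, up to a logarithmic factor, how large the resulting saving in code size can be. We study Gaussian videos with a scalar pose, in which a motion of length $N$ is repeated $R$ times with identity-dependent phases. The static code is the true one, and the encoder, prior and frame decoders are arbitrary. A conditional flow reaches any fixed accuracy with $O(1)$ nats per frame and no leakage. For frame-wise decoding with no leakage, fixed $R$ and $N^\gamma$ nats per frame, the limiting optimal error is an explicit staircase in $\gamma$, which drops at $1/2,2/3,3/4,\dots$ until it reaches zero. With $R\approx\log N$, accurate reconstruction of $T$ frames needs order $T/\log T$ nats per frame, whereas an overhead factor of $T$ always suffices. Finally, for fixed $R$, strongly correlated repetitions and $\gamma<1/R$, the least leakage at vanishing error is $(R-1-R\gamma+o(1))\log N$.

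## 1 Introduction

Static-dynamic disentanglement describes a video by one code for what stays fixed and a sequence of codes for what moves. Two basic requirements are that the codes reconstruct the video and that the dynamic codes reveal nothing about the static factors. These requirements come into tension when the static factors shape the motion, as a person's identity shapes their gait.

Simon *et al.* [16] brought this case into focus. They argue that models in the line of DSVAE [11] must then keep static information in their dynamic codes, and they support the argument with experiments. Their remedy is a conditional Normalizing Flow (cNF), which generates the whole motion from noise given the static code. They prove no lower bound for the earlier models. This leaves open whether a better encoder, a richer prior or a somewhat wider code would close the gap.

We answer this question on an explicit family of Gaussian videos, assuming that the static factors have been recovered exactly. The obstruction is the *frame-wise decoder*, which reads only one dynamic code at a time. Such a decoder can always avoid leakage if every frame stores the noise of the whole video. We show that this wasteful solution can be nearly optimal, even for a scalar pose. For a fixed number of repetitions, we also compute the limiting error of the best leak-free code at every polynomial size away from finitely many thresholds.

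## 2 Background

A video $x_{1:T}$ has static factors $s$ and dynamic factors $d_{1:T}$, with $x_t=g(s,d_t)$ for an invertible $g$. A model represents it by a static code $f$ and dynamic codes $\lambda=\lambda_{1:T}$. Logarithms are natural.

### 2.1 Sequential VAEs and Conditional Flows

DSVAE [11] and successors such as [5, 14] use the generative model

$$p(f)\,p(\lambda_{1:T})\prod_{t=1}^T p(x_t\mid f,\lambda_t).\tag{1}$$

The prior may have unlimited memory, but it does not see $f$. The decoder sees $f$, but it has no memory. The model of [16] instead sets $x_{1:T}=h(\lambda_{1:T},f)$ for a recurrent flow $h$, and Prop. 2 of that paper asks that $I(f;\lambda_{1:T})$ be minimized.

Any model of the second kind can be written in the form (1) by copying all of $\lambda_{1:T}$ into the code of each frame. This multiplies the code size by at most $T$, so no separation between the two can exceed a factor of $T$.

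### 2.2 Other Related Works

Locatello *et al.* [12] prove that factors are not identifiable without inductive biases. Träuble *et al.* [17] show that correlated factors put a factorized prior in conflict with disentanglement. Berman *et al.* [6] reduce leakage through the architecture. Fundel *et al.* [8] measure how leakage varies with capacity in latent action models, and give a floor on leakage when a prescribed action must be recoverable from the code. None of these works bounds the size of a leak-free code from below. For a decoder that reads the entire code, the strong functional representation lemma [10] shows that independence from side information costs only a logarithmic additive overhead.

Our proofs build on several known ideas. Pinning lemmas [13, 15] and Austin's decomposition [4] simplify a distribution by conditioning on a small amount of information. Our Lemma 1 is in this spirit. It maximizes a weighted form of the objective of [18] by an envelope argument as in [2], and obtains an averaged form of entropic independence [3]. Covariance inequalities for networks of independent sources appear in [9]. We derive an inequality of that kind from an entropy bound alone, with no network assumed. Storage bounds for group keys [7] are related, but they require exact agreement and secrecy against coalitions. Our upper bounds use the familiar idea of sets of size $O(N^{1-1/k})$ that contain a translate of every $k$-tuple; see [1].

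**Contributions**: To our knowledge, we give the first lower bounds on the size of leak-free dynamic codes that grow with the video length. They hold for nonlinear, stochastic and non-causal encoders, and they come with matching constructions. The main new step is Lemma 2, which turns an entropy bound into a spectral bound on sums of conditional expectations.

## 3 Problem Formulation

**Repeated motion model**: Fix integers $R,N\ge2$ and $\rho\in(0,1)$, and let $T=RN$. A video consists of $R$ consecutive cycles of length $N$. We index its frames by $t=(i,j)\in[R]\times\mathbb Z_N$. The static factor is a vector of phases $s=(s_1,\dots,s_R)$, where $s_1=0$ and the other phases are independent and uniform on $\mathbb Z_N$. The pose is

$$d_{(i,j)}=\sqrt\rho\,u_{j+s_i}+\sqrt{1-\rho}\,\xi_{(i,j)},\tag{2}$$

where the $u_m$ and $\xi_t$ are independent standard Gaussians, independent of $s$. Each cycle thus replays one random motion, with noise, at a phase set by the identity. Note that $H(s)=(R-1)\log N$.

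For $m\in\mathbb Z_N$, *group $m$* consists of the $R$ frames $(i,m-s_i)$. Given $s$, distinct groups are independent. Poses within a group have variance $1$ and correlation $\rho$. We write

$$\kappa=1+(R-1)\rho,\qquad \theta_a=\arccos\sqrt{a/R}\quad(0\le a\le R).$$

**Causal model**: Let $M_s$ be the Cholesky factor of the covariance of $d_{1:T}$ given $s$. Then $d=M_s\epsilon$, where $\epsilon$ is standard Gaussian and independent of $s$. This is a causal model as in [16], with one dynamic dimension and smooth transitions of full support. It is also an affine autoregressive cNF.

Fix odd scalar quantizers with at most $Q$ levels whose root-mean-square error $e_Q$ on a standard Gaussian tends to $0$ as $Q\to\infty$. The rows of $M_s$ have unit norm. Quantizing $\epsilon$ therefore gives the cNF **zero leakage and error $e_Q$ with at most $\log Q$ nats per frame**, whatever $N$, $R$ and $\rho$ are.

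**Definition 1.** *A code is a sequence $\lambda=\lambda_{1:T}$ of discrete random variables, jointly distributed with $(s,d_{1:T})$. Its rate, leakage and frame-wise error are, respectively,*

$$\frac1T\sum_tH(\lambda_t),\qquad I(s;\lambda_{1:T}),\qquad \Big(\frac1T\sum_t\mathbb E\big(d_t-\mathbb E[d_t\mid s,\lambda_t]\big)^2\Big)^{1/2}.$$

*We write $D^*(b)$ for the infimum of the error over codes of rate at most $b$ and leakage zero.*

This definition grants model (1) a perfect static code $f=s$ and the best possible decoder at each time step. The encoder may use $s$, the whole video and private randomness. The law of $\lambda$ is unrestricted.

The phases are discrete, whereas [16] assumes that $s$ has a density. To obtain one, add to $s_2,\dots,s_R$ independent jitters uniform on $(0,1/2)$. Conditioning on the jitters turns a leak-free code into a leak-free code for (2) with the same rate, so $D^*$ does not change.

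## 4 Results

### 4.1 The Rate Required for Disentanglement

**Fixed number of cycles**: The first result gives the optimal error as a function of the rate.

**Proposition 1.** *In model (2), fix $R$, $\rho$ and $k\in[R]$, and let $N\to\infty$ with $b=b_N$.*

*(a) If $k<\kappa$ and $b=o(N^{1-1/(k+1)})$, then $\liminf D^*(b)\ge\sin(\theta_k-\theta_\kappa)$.*

*(b) If $b/N^{1-1/k}\to\infty$, then $\limsup D^*(b)\le\sin(\theta_{\min(k,\kappa)}-\theta_\kappa)$.*

*In particular, for $k<\kappa$,*

$$\boxed{\;D^*(N^\gamma)\to\sin(\theta_k-\theta_\kappa)\quad\text{whenever}\quad 1-\tfrac1k<\gamma<1-\tfrac1{k+1},\;}$$

*and $D^*(N^\gamma)\to0$ for $\gamma>1-1/\lceil\kappa\rceil$.*

See App. A.5 and A.6 for the proof. A leak-free code has the same law for every identity, so it must be ready for every grouping of the frames. Below rate $N^{1-1/(k+1)}$, it behaves as if each piece of the motion could reach at most $k$ frames of a group. Between two thresholds, even a polynomial increase in rate gains nothing in the limit.

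**Growing number of cycles**: With logarithmically many cycles, the thresholds merge into one.

**Proposition 2.** *In model (2), fix $\rho$, take $R=\lceil\log N\rceil$ and let $N\to\infty$, so that $N\sim T/\log T$. If $b=o(N)$, then $\liminf D^*(b)\ge\sqrt\rho$, and $D^*(b)\to\sqrt\rho$ if also $b\to\infty$. If $b/N\to\infty$, then $D^*(b)\to0$.*

This is also proved in App. A.5 and A.6. For $\rho=0.99$, a leak-free frame-wise model with $o(T/\log T)$ nats per frame explains asymptotically at most 1% of the pose variance. The cNF explains any fixed fraction below 100% at a constant rate. By Sec. 2.1, no video model can increase this separation by more than a factor of order $\log T$.

**Allowing leakage**: A small code can reconstruct accurately if it gives up independence. The next result says how much it must leak.

**Proposition 3.** *In model (2), fix $R$, $\rho>(R-2)/(R-1)$ and $0\le\gamma<1/R$. Let $b_N\to\infty$ with $b_N=N^{\gamma+o(1)}$. Every sequence of codes with rate at most $b_N$ and error tending to zero satisfies*

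$$I(s;\lambda_{1:T})\ge(R-1-R\gamma-o(1))\log N.$$

*Some such sequence attains this bound.*

The proof, in App. A.5 and A.6, shows that the dynamic code narrows the identity down to at most $N^{R\gamma+o(1)}$ candidates. For $\gamma=0$, it therefore contains all but a vanishing fraction of the static information. This is a precise form of the claim in [16]. For $R=2$, the proposition covers every $\rho$ and every exponent below the threshold $1/2$.

**Real-valued codes**: The rate bounds imply dimension bounds under mild regularity.

**Corollary 1.** *Fix $C>0$. Let $\lambda_{1:T}$ be independent of $s$, with $\lambda_t\in\mathbb R^n$ and $\mathbb E|\lambda_t|^2\le N^C$. Let each frame decoder be $N^C$-Lipschitz in $\lambda_t$. Then the root-mean-square error of these decoders obeys the lower bounds of Prop. 1(a) and Prop. 2 with $n\log N$ in place of $b$.*

### 4.2 Optimal Codes

The upper bounds come from linear Gaussian instances of (1). Consider $R=2$ and $N=q^2$. Frame $j$ of the first cycle stores the sources $u_{j+c}$ for $c=0,q,2q,\dots$. Frame $j$ of the second cycle stores them for $c=0,1,\dots,q-1$. Every phase is a difference of two such offsets. Decoders that know $s$ can therefore select a common source for each group, although the layout does not depend on $s$.

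App. A.6 extends this layout to sources shared by $k$ cycles, using $O(N^{1-1/k})$ coordinates per frame. For $k\ge\kappa$, the unquantized model generates exactly the law (2).

**Summary**: On these videos, a frame-wise model must accept a large code, substantial leakage or a constant error, in the ranges stated above. Conditioning its encoder on $s$ cannot help, since Def. 1 already allows this. Giving the decoder memory removes the difficulty.

## 5 Illustration

The table evaluates Prop. 1 for $R=4$ and $\rho=0.9$. Its entries are limiting errors at rate $N^\gamma$ and zero leakage. An empty code has error $1$.

| $\gamma$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $>\frac34$ |
|---|---|---|---|---|
| Best frame-wise model | 0.696 | 0.486 | 0.244 | 0 |
| Conditional flow | 0 | 0 | 0 | 0 |

**Limitations**: The results are asymptotic and concern a family with long-range dependence. They do not predict the gap on a given benchmark. The rate measures the size of each frame's code. It is not the KL term of an ELBO, and it does not count the internal memory of a prior or a flow. Our constructions achieve reconstruction and independence, but we do not claim that they identify $\epsilon$. The optimal leakage outside the range of Prop. 3 remains open below the zero-leakage threshold.

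## 6 Conclusion

When content influences motion, a conditional decoder with memory can save a factor of order $T/\log T$ in code rate over every leak-free frame-wise model. No saving beyond a factor of $T$ is possible. For repeated Gaussian motion with a fixed number of cycles, the optimal frame-wise error follows an exact staircase. It would be interesting to remove the remaining logarithm and to find the largest separation for Markov dynamics.

## A Proofs

### A.1 Preliminaries

**Finite codes**: Number the values of each $\lambda_t$ and replace $\lambda_t$ by $\min(\lambda_t,a)$. This increases neither rate nor leakage. By martingale convergence, the error tends to the original error as $a\to\infty$. We may therefore assume in all lower bounds that codes take finitely many values.

**Geometry**: For square-integrable random vectors in $\mathbb R^T$, put $\langle y,y'\rangle=\frac1T\sum_t\mathbb E\,y_ty'_t$, with norm $\|\cdot\|$. Call $y$ *frame-wise* if each $y_t$ is a function of $(s,\lambda_t)$. The error of the code is the minimum of $\|d-y\|$ over frame-wise $y$.

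Let $\mathcal T$ be the set of the $N^R$ tuples $\tau=(\tau_1,\dots,\tau_R)$ in which $\tau_i$ is a frame of cycle $i$. Set $\tau_i(s,m)=(i,m-s_i)$. Since $s_1=0$, the map $(s,m)\mapsto\tau(s,m)$ is a bijection onto $\mathcal T$. Define

$$z_m=\frac1{\sqrt{R\kappa}}\sum_{i=1}^Rd_{\tau_i(s,m)},\qquad Z_{(i,j)}=z_{j+s_i}.$$

The $z_m$ are independent standard Gaussians, independent of $s$. Moreover $\|d\|=\|Z\|=1$ and $\langle d,Z\rangle=\sqrt{\kappa/R}=\cos\theta_\kappa$. For $\theta\in[\theta_\kappa,\pi/2]$, the triangle inequality for angles gives

$$|\langle Z,y\rangle|\le\|y\|\cos\theta\quad\Longrightarrow\quad\|d-y\|\ge\sin(\theta-\theta_\kappa).\tag{3}$$

It thus suffices to bound the correlation of frame-wise vectors with $Z$.

### A.2 Conditioning on Widely Shared Information

**Lemma 1.** *Let $\lambda$ be finite-valued and let $\Gamma>0$. There is a finite-valued $W$, jointly distributed with $\lambda$, such that $\Gamma I(W;\lambda)\le\sum_tH(\lambda_t)$ and*

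$$\sum_tI(U;\lambda_t\mid W)\le\Gamma\,I(U;\lambda\mid W)\tag{4}$$

*for every finite-valued $U$ jointly distributed with $(\lambda,W)$.*

*Proof.* Let $\Phi(W)=\sum_tI(W;\lambda_t)-\Gamma I(W;\lambda)$. For a law $\mu$ on the alphabet of $\lambda$, with marginals $\mu_t$, put $\psi(\mu)=\Gamma H(\mu)-\sum_tH(\mu_t)$. Then

$$\Phi(W)=\mathbb E\,\psi(p_{\lambda\mid W})-\psi(p_\lambda).$$

Choosing $W$ amounts to writing $p_\lambda$ as a finite mixture. The graph of $\psi$ is a compact subset of a finite-dimensional space, so its convex hull is compact. Hence $\Phi$ has a maximizer $W$.

Comparison with a constant gives $\Phi(W)\ge0$, which implies the first claim. The inequality $\Phi((W,U))\le\Phi(W)$ is (4), by the chain rule. ∎

### A.3 A Spectral Bound

Take $W$ from Lemma 1. On $L^2(\lambda,W)$, with inner product $\langle\cdot,\cdot\rangle_2$, consider the orthogonal projections $P_t=\mathbb E[\,\cdot\mid\lambda_t,W]$ and $P=\mathbb E[\,\cdot\mid W]$.

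**Lemma 2.** *Let $\lambda$ have rate $\beta$, and let $1\le k<R$ and $L\ge1$ be integers. There are numbers $\bar J(\tau)\ge0$, $\tau\in\mathcal T$, with*

$$N^{-R}\sum_\tau\bar J(\tau)\le e^R\beta\,(\Gamma/T)^k,\tag{5}$$

*such that for every $\tau$ and every function $h(\lambda,W)$ with $|h|\le B$,*

$$\frac1R\sum_i\|P_{\tau_i}h\|_2^2\le\|Ph\|_2^2+2^{R/L}\frac kR\|h\|_2^2+4B^2\big(2\bar J(\tau)\big)^{1/(2L)}.\tag{6}$$

*Proof.* **Step 1: a resampling chain.** Fix frames $t_1,t_2,\dots$ and put $\lambda^0=\lambda$. Draw $\lambda^l$ afresh from the law of $\lambda$ given $W$ and given that its coordinate $t_l$ equals $\lambda^{l-1}_{t_l}$. Each $(\lambda^l,W)$ has the law of $(\lambda,W)$. Define

$$J(t_1,\dots,t_l)=I(\lambda^0;\lambda^l\mid W).$$

By data processing, $J(t_1)\le H(\lambda_{t_1})$ and

$$J(t_1,\dots,t_l,t)\le I(\lambda^0;\lambda^l_t\mid W)\le J(t_1,\dots,t_l).\tag{7}$$

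Summing the first inequality over $t$, and applying (4) to $(\lambda^l,W)$ with $U=\lambda^0$, gives

$$\sum_tJ(t_1,\dots,t_l,t)\le\Gamma J(t_1,\dots,t_l).\tag{8}$$

**Step 2: words with many letters.** Call a word $w\in[R]^L$ *rich* if it has at least $k+1$ distinct letters. Set

$$\bar J(\tau)=R^{-L}\sum_{w\text{ rich}}J(\tau_{w_1},\dots,\tau_{w_L}).$$

Draw $w$ and $\tau$ independently and uniformly. Condition on the pattern of equalities among the letters of $w$, and suppose that this pattern is rich. Reveal the frames $\tau_{w_1},\tau_{w_2},\dots$ in order.

The first frame is uniform among all $T$ frames, so the expectation of $J$ starts at no more than $\beta$. When the $(a+1)$-th distinct letter first occurs, its frame is uniform, given the past, among the $(R-a)N$ frames of the unvisited cycles. By (8), this step multiplies the expectation of $J$ by at most $\Gamma/((R-a)N)$. We use this bound for $a=1,\dots,k$, and (7) at all other steps. The final expectation is at most

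$$\beta\Big(\frac\Gamma T\Big)^k\prod_{a=1}^k\frac R{R-a}\le\beta\Big(\frac\Gamma T\Big)^k\frac{R^R}{R!}\le e^R\beta\Big(\frac\Gamma T\Big)^k.$$

Averaging over patterns proves (5).

**Step 3: expanding a power.** Let $A=\frac1R\sum_iP_{\tau_i}$ and $h_0=h-Ph$. Then $|h_0|\le2B$ and $\|h_0\|_2\le\|h\|_2\le B$. Since $P_tP=PP_t=P$, the left side of (6) equals $\|Ph\|_2^2+\langle h_0,Ah_0\rangle_2$.

The number $\langle h_0,A^Lh_0\rangle_2$ is the average over $w\in[R]^L$ of

$$\langle h_0,P_{\tau_{w_1}}\cdots P_{\tau_{w_L}}h_0\rangle_2=\mathbb E\big[h_0(\lambda^0,W)\,h_0(\lambda^L,W)\big].$$

The words that are not rich form a fraction at most $\binom Rk(k/R)^L\le2^R(k/R)^L$, and each contributes at most $\|h\|_2^2$. For a rich word, note that the expectation would vanish if $\lambda^0$ and $\lambda^L$ were independent given $W$. Pinsker's inequality therefore bounds it by $4B^2\sqrt{2J(\tau_{w_1},\dots,\tau_{w_L})}$. By Jensen's inequality,

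$$\langle h_0,A^Lh_0\rangle_2\le2^R(k/R)^L\|h\|_2^2+4B^2\sqrt{2\bar J(\tau)}.$$

The operator $A$ is positive semidefinite. Hölder's inequality in an eigenbasis gives

$$\langle h_0,Ah_0\rangle_2^L\le\|h_0\|_2^{2L-2}\langle h_0,A^Lh_0\rangle_2\le2^R(k/R)^L\|h\|_2^{2L}+(4B^2)^L\sqrt{2\bar J(\tau)}.$$

Taking $L$-th roots, which are subadditive, proves (6). ∎

### A.4 The Correlation Bound

Let $\varphi$ clip a real number to $[-B,B]$. Let $\delta_B$ be the $L^2$ norm of $z-\varphi(z)$ for a standard Gaussian $z$, so that $\delta_B\to0$ as $B\to\infty$.

The variable $V$ and the event $F$ below are needed only for Prop. 3. For a leak-free code, take $V$ constant, $F$ the sure event and $K=1$.

**Lemma 3.** *Let $\lambda$ be a finite-valued code of rate at most $b$, where $b>0$. Let $V$ be finite-valued, with $s$ and $\lambda$ independent given $V$. Let $F$ be an event determined by $(s,V)$ on which $p(s\mid V)\le KN^{-(R-1)}$. Then for all $\eta,B>0$, all integers $1\le k<R$ and $L\ge1$, and all frame-wise $y$,*

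$$|\langle\mathbf 1_FZ,y\rangle|\le\|\mathbf 1_Fy\|\,\big(\delta_B+\sqrt\Delta\big),$$

*where*

$$\Delta=2\eta+\frac{2H(V)}N+2^{R/L}\frac kR\|\mathbf 1_FZ\|^2+4B^2\Big(2Ke^Rb\Big(\frac b{\eta N}\Big)^k\Big)^{1/(2L)}.\tag{9}$$

*Proof.* Put $\Gamma=Rb/\eta$, so that $\Gamma/T=b/(\eta N)$. For each value $v$, apply Lemmas 1 and 2 to the law of $\lambda$ given $V=v$. This yields a channel from $\lambda$ to $W$, projections, and numbers $\bar J_v(\tau)$. The rates of these conditional laws average to at most $b$.

Generate $W$ from $(\lambda,V)$ through these channels, using fresh randomness. Then $s$ is independent of $(\lambda,W)$ given $V$, and

$$I(W;\lambda\mid V)\le Tb/\Gamma=\eta N.$$

For given values of $s$, $V$ and $m$, let $\tau=\tau(s,m)$ and

$$h(\lambda,W)=\mathbb E[\varphi(z_m)\mid s,V,\lambda,W].$$

The conditional law of $(\lambda,W)$ depends only on $V$, and $y_{\tau_i}$ is now a function of $\lambda_{\tau_i}$. Hence

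$$\mathbb E[\varphi(z_m)y_{\tau_i}\mid s,V]=\langle P_{\tau_i}h,y_{\tau_i}\rangle_2.$$

The groups partition the frames, so the Cauchy–Schwarz inequality gives

$$\langle\mathbf 1_F\varphi(Z),y\rangle^2\le\|\mathbf 1_Fy\|^2\;\mathbb E\Big[\mathbf 1_F\,\frac1N\sum_m\frac1R\sum_i\|P_{\tau_i}h\|_2^2\Big].$$

Since $\|Z-\varphi(Z)\|=\delta_B$, it remains to bound the last expectation by $\Delta$. We average the three terms of (6).

*First term.* By symmetry, $\mathbb Ee^{a\varphi(z)}=\mathbb E\cosh(a\varphi(z))\le e^{a^2/2}$ for all real $a$. The variational formula for relative entropy then gives $(\mathbb E_\mu\varphi)^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,1))$ for every law $\mu$. Thus $\mathbb E\|Ph\|_2^2\le2I(z_m;s,V,W)$. Write $\mathbf z=(z_m)_m$. Its coordinates are independent of each other and of $s$, so

$$\sum_mI(z_m;s,V,W)\le I(\mathbf z;V,W\mid s)\le H(V)+I(s,\mathbf z;W\mid V)\le H(V)+\eta N.$$

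The last step is data processing through $\lambda$. This gives the first two terms of (9).

*Second term.* We have $\|h\|_2^2\le\mathbb E[z_m^2\mid s,V]$. Multiplying by $\mathbf 1_F$ and averaging gives at most $\|\mathbf 1_FZ\|^2$.

*Third term.* The assumption on $F$, the bijection $(s,m)\mapsto\tau$ and (5) give

$$\mathbb E\Big[\mathbf 1_F\frac1N\sum_m\bar J_V(\tau(s,m))\Big]\le K\,\mathbb E\Big[N^{-R}\sum_\tau\bar J_V(\tau)\Big]\le Ke^Rb\Big(\frac b{\eta N}\Big)^k.$$

Jensen's inequality now yields the last term of (9). ∎

### A.5 Lower Bounds

**Prop. 1(a)**: Apply Lemma 3 with $V$ constant, $F$ the sure event and $K=1$. Since $b^{k+1}/N^k\to0$, the last term of (9) tends to zero for fixed $B,L,\eta$. Uniformly over leak-free codes of rate at most $b$ and nonzero frame-wise $y$, we get

$$\frac{|\langle Z,y\rangle|}{\|y\|}\le\delta_B+\sqrt{2\eta+2^{R/L}k/R}+o(1).$$

Let $N\to\infty$, and then let $B,L\to\infty$ and $\eta\to0$. The bound tends to $\sqrt{k/R}=\cos\theta_k$, and (3) concludes. ∎

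**Prop. 2**: Fix $\zeta\in(0,1/2)$ and apply Lemma 3 in the same way, with $k=\lceil\zeta R\rceil$ and $L=R$. For large $N$ we have $b\le N\le e^R$ and $b\le\eta N$. The last term of (9) is then at most $8eB^2(b/(\eta N))^{\zeta/2}$, which tends to zero. Hence

$$\frac{|\langle Z,y\rangle|}{\|y\|}\le\delta_B+\sqrt{2\eta+2\zeta}+o(1).$$

As $B,\eta,\zeta$ are arbitrary, the ratio tends to zero uniformly. Since $\kappa/R\to\rho$, (3) gives $\liminf D^*(b)\ge\sqrt\rho$. ∎

**Prop. 3**: The assumption on $\rho$ says that $\kappa>R-1$. Fix exponents with $R\gamma<\gamma_1<\gamma_2<1$, and let $\nu=\lceil N^{\gamma_2}\rceil$.

*Step 1: restoring independence.* Put $s^{(1)}=s$, and draw $s^{(2)},\dots,s^{(\nu)}$ independently from $p(\cdot\mid\lambda)$ with fresh randomness. Let $V$ be the empirical distribution of the $\nu$ samples. The samples are i.i.d. given $\lambda$, so by exchangeability the law of $s$ given $(\lambda,V)$ is $V$. Thus $s$ and $\lambda$ are independent given $V$. Also $H(V)\le\nu(R-1)\log N=o(N)$.

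*Step 2: the true identity is frequent among the samples.* Let $F=\{V(s)\le N^{-\gamma_1}\}$ and $\pi_N=\mathbb P(F)$. We show that $\pi_N\to0$. Apply Lemma 3 with $K=N^{R-1-\gamma_1}$, $k=R-1$ and $y_t=\mathbb E[d_t\mid s,\lambda_t]$. The last term of (9) tends to zero, because $b_N^RN^{-\gamma_1}\to0$.

Each of $\frac1T\sum_tZ_t^2$, $\frac1T\sum_td_t^2$ and $\frac1T\sum_tZ_td_t$ is an average over $N$ i.i.d. groups and has variance $O(1/N)$. Together with $\|d-y\|\to0$, this gives

$$\|\mathbf 1_FZ\|^2=\pi_N+o(1),\qquad\|\mathbf 1_Fy\|^2=\pi_N+o(1),\qquad\langle\mathbf 1_FZ,y\rangle=\pi_N\sqrt{\kappa/R}+o(1).$$

Every limit point $\pi$ of $(\pi_N)$ therefore satisfies

$$\pi\sqrt{\kappa/R}\le\sqrt\pi\,\Big(\delta_B+\sqrt{2\eta+2^{R/L}\pi(R-1)/R}\Big).$$

The number $\pi$ does not depend on $B$, $L$ or $\eta$. Letting $B,L\to\infty$ and $\eta\to0$ gives $\pi\sqrt\kappa\le\pi\sqrt{R-1}$, so $\pi=0$.

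*Step 3: a short list.* We have $\mathbb E[V(s)\mid s,\lambda]\le1/\nu+p(s\mid\lambda)$. By Markov's inequality,

$$\mathbb P\big(p(s\mid\lambda)\le N^{-\gamma_2}\big)\le\pi_N+2N^{\gamma_1-\gamma_2}\to0.$$

With probability tending to one, $s$ thus lies among the at most $N^{\gamma_2}$ values whose posterior probability exceeds $N^{-\gamma_2}$. Conditioning on whether this happens gives

$$H(s\mid\lambda)\le\log2+\gamma_2\log N+o(\log N).$$

Subtract this from $H(s)=(R-1)\log N$. The claim follows, since $\gamma_2$ can be taken arbitrarily close to $R\gamma$. ∎

**Cor. 1**: The hypotheses of both lower bounds imply $n\le N$ for large $N$. Round each coordinate of $\lambda_t$ toward zero to a multiple of $N^{-C-1}/\sqrt n$. This preserves independence from $s$ and changes each decoder output by at most $1/N$.

In units of the step, each rounded coordinate is an integer variable $X$ with $\mathbb EX^2\le nN^{3C+2}$. The standard bound $H(X)\le\frac12\log\big(2\pi e(\mathbb EX^2+\frac1{12})\big)$ shows that the rounded code has rate $O(n\log N)$. The lower bounds apply to this code. ∎

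### A.6 Upper Bounds

**Lemma 4.** *Let $q,k\ge2$ be integers. For $a\in[k]$, let $S_a$ be the set of integers in $[0,2q^k)$ whose $a$-th lowest base-$q$ digit is zero, so that $|S_a|=2q^{k-1}$. For all integers $r_1,\dots,r_k\in[0,q^k)$, there is an integer $c\in[0,q^k)$ with $r_a+c\in S_a$ for every $a$.*

*Proof.* Choose the digits of $c$ from lowest to highest. The $a$-th digit can be chosen so that the $a$-th digit of $r_a+c$ is zero, and later choices do not affect that digit. ∎

**Prop. 1(b)**: Let $\kappa'=\min(k,\kappa)$ and $\rho'=(\kappa'-1)/(R-1)$.

*Generator.* We first build a real-valued $\lambda$, independent of $s$, and a frame-wise $y$ that follows model (2) with correlation $\rho'$. For $k=1$, take $y_t=\lambda_t$ to be independent standard Gaussians.

For $k\ge2$, let $q=\lceil N^{1/k}\rceil$. Draw independent standard Gaussians $\xi'_t$ and $u^G_m$, where $m\in\mathbb Z_N$ and $G$ ranges over the $k$-subsets of $[R]$. The code of frame $t=(i,j)$ contains $\xi'_t$. For each $G$ that contains $i$, say as its $a$-th smallest element, it also contains $u^G_{j+c}$ for all $c\in S_a$, with indices taken modulo $N$. Its dimension is

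$$n=1+2\binom{R-1}{k-1}q^{k-1}=O(N^{1-1/k}).$$

Given $s$, let $c_G$ be the shift that Lemma 4 provides for $(s_i)_{i\in G}$. Set

$$y_{(i,j)}=\sqrt{\rho'\Big/\binom{R-2}{k-2}}\;\sum_{G\ni i}u^G_{j+s_i+c_G}+\sqrt{\frac{k-\kappa'}{k-1}}\;\xi'_{(i,j)}.$$

This vector is frame-wise by the choice of $c_G$. Given $s$, it is centered Gaussian, and distinct groups use distinct sources. Two frames of one group share $\binom{R-2}{k-2}$ sources, so their covariance is $\rho'$. Each variance is $\frac{\kappa'-1}{k-1}+\frac{k-\kappa'}{k-1}=1$.

*Encoder.* Define $Y$ by $d=Z\cos\theta_\kappa+Y\sin\theta_\kappa$. The first term consists of the group means and the second of the residuals. Given $s$, the vectors $Z$ and $Y$ are therefore independent and Gaussian. Within a group, $Y$ has variance $1$ and correlation $-1/(R-1)$. Put

$$d'=Z\cos\theta_{\kappa'}+Y\sin\theta_{\kappa'}.$$

This vector has independent groups, unit variances and within-group covariance $\frac{\kappa'}R-\frac{R-\kappa'}{R(R-1)}=\rho'$. Hence $(s,d')$ has the law of $(s,y)$.

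The encoder computes $d'$ and samples $\lambda$ from the generator's conditional law given $s$ and $y=d'$. The resulting code is independent of $s$, and its decoder returns $d'$. Scaling the output by $\cos(\theta_{\kappa'}-\theta_\kappa)$ leaves error $\sin(\theta_{\kappa'}-\theta_\kappa)$.

*Quantization.* Apply the $Q$-level quantizer to every coordinate. The leakage stays zero and the rate is at most $n\log Q$. Each decoder combines independent sources with a coefficient vector of norm at most one, so the error grows by at most $e_Q$. Since $b/n\to\infty$, we may let $Q\to\infty$. ∎

**Prop. 2**: The construction with $k=1$ has $n=1$ for every $R$. If $b\to\infty$, its error is at most $\sin(\theta_1-\theta_\kappa)+o(1)$, which tends to $\sqrt\rho$. If $b/N\to\infty$, use instead the $N+1$ variables $\lambda_t=((u_m)_m,\xi_t)$ of (2), quantized with $Q\to\infty$. This code is leak-free and has error at most $e_Q$. ∎

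**Prop. 3**: Take $k=R$, so that $\kappa'=\kappa$ and the only subset is $G=[R]$. Let $q=\lfloor(b_N/\log b_N)^{1/(R-1)}\rfloor$, and write $s_i=q^R\bar s_i+r_i$ with $0\le r_i<q^R$.

Modify the generator so that frame $(i,j)$ stores $\xi'_{(i,j)}$ and the sources $u^G_{j+q^R\bar s_i+c}$ for $c\in S_i$. Choose $c_G$ by applying Lemma 4 to $(r_i)_i$. The same decoder and encoder then reconstruct $d$ exactly. The dimension is $1+2q^{R-1}=o(b_N)$, so quantization gives rate at most $b_N$ and vanishing error.

The law of $\lambda$ given $s$ depends only on $\bar s$, and $\bar s_1=0$. Therefore

$$I(s;\lambda)\le H(\bar s)\le(R-1)\log\lceil N/q^R\rceil=(R-1-R\gamma+o(1))\log N.\qquad∎$$
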